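\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathsf T}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\boot}{\phi^{\mathrm B}_n}

\title{Exact Overidentification Tests in Shift-Share Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HKSW} test the restrictions behind a Bartik instrument with a maximum statistic and a multiplier bootstrap, and prove that the null rejection probability converges to the nominal level.
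This paper constructs a randomized test whose null rejection probability \emph{equals} the nominal level.
If the variables have known bounds, equality holds at every sample size, for any number of sectors, for any first stage, and under heteroskedasticity and clustering, even though the regression coefficients are unknown.
Without bounds, the size error is controlled by marginal moments and does not depend on the number of restrictions.
We also show that:
(i) Under the growth condition used to justify the bootstrap test, and provided the bounds are not too loose, exactness has no asymptotic cost in power; and
(ii) When there are no unknown coefficients, our limit on how loose the bounds may be is essentially sharp.
\end{abstract}

\section{Introduction}

A Bartik instrument combines sector level shocks with weights given by a region's exposure to each sector.
Its validity can be argued from the exogeneity of these exposure shares \citep{GSS} or from the exogeneity of the shocks \citep{AKM,BHJ}.
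Each argument implies many more moment restrictions than are needed to estimate the model.
\citet{HKSW}, henceforth HKSW, propose testing these restrictions by comparing the largest studentized sample moment with a multiplier bootstrap critical value.
Their Proposition 4.1 states that the null rejection probability of this test converges to the nominal level $\alpha$.
With $n$ independent units and $q$ restrictions, the result requires asymptotically linear sample moments, and thus in effect a strong instrument.
It also requires sub-exponential influence functions, whose scale $B_n$ must satisfy
\begin{equation}\label{eq:growth}
B_n^2\log^5(qn)/n\to0 .
\end{equation}

In this paper, we replace the limit by an equality.
We consider restrictions that are linear in the unknown coefficients, as the restrictions on shares are, and construct a test $\phi_n$ with two properties.
First, if the data respect a bound chosen by the researcher, then $E[\phi_n]=\alpha$ under \emph{every} null distribution.
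No condition is placed on $n$, on $q$, on the variances of the moments, or on the strength of the instrument.
For unbounded data, the size error has an explicit bound that involves only marginal moments and is free of $q$.
Second, in strongly identified models satisfying \eqref{eq:growth}, and if the chosen bound is not too loose, $\phi_n$ is asymptotically as good as the bootstrap test.
It reaches the same decision under the null and contiguous alternatives.
Under more distant alternatives, it rejects whenever the bootstrap p-value is below $\alpha$ by any fixed margin.
A coin toss has the first property and the bootstrap test has the second.
Our contribution is a single test with both.

The approximation theory on which HKSW rely \citep{CCKK22} has recently been sharpened.
\citet{CCKK26} and \citet{LM} obtain errors close to $n^{-1/2}$ for general covariance matrices, \citet{SZ} treat self-normalized sums, and \citet{Koike} studies higher order accuracy of the bootstrap.
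These results leave an error that grows with $q$, and they do not address weak identification.
Overidentification tests for many instruments \citep{Chao,Kolesar} and specification tests robust to weak identification \citep{AL} are also justified asymptotically.
In finite samples, some control of the tails is unavoidable \citep{BS}.
Given known bounds, \citet{RW} and \citet{AM} combine finite sample validity with asymptotic efficiency for a scalar mean, and \citet{GS} obtain valid tests for a regression coefficient.
These procedures bound the size from above.
We are not aware of an earlier overidentification test, even for fixed $q$, that is exactly similar over a nonparametric null and asymptotically equivalent to a conventional test.

Our construction borrows from several literatures.
Using a bounded martingale as a test is the idea of testing by betting \citep{WR}.
Replicating a function of a sum by trading on the gradient of its conditional expectation is delta hedging, which underlies the central limit theorem of \citet{SV}; see \citet{KM} and \citet{VO} for related uses in testing.
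The smooth maximum is taken from \citet{CCK13}, and the value of matching third moments in high dimensions was shown by \citet{DZ}.
\citet{SDL} use unbiased estimators of polynomial restrictions to obtain asymptotically valid tests in irregular models.
What we add is a proof that the replication succeeds path by path under \eqref{eq:growth}, with an unknown and possibly singular covariance matrix, together with a way to remove the unknown coefficients exactly and at no first order cost.

Section \ref{sec:model} states the testing problem.
Section \ref{sec:test} constructs the test and studies its size and power.
Section \ref{sec:ss} applies the results to the two identification strategies, and Section \ref{sec:summary} concludes.
All proofs are in the Appendix.

\section{Overidentification}\label{sec:model}

Consider an outcome $Y_i$, a scalar regressor $X_i$, controls $W_i$, shares $S_i\in\R^p$, and aggregate shocks $\mathcal Z\in\R^p$, related through
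\[
Y_i=X_i\beta+W_i'\gamma+\varepsilon_i,\qquad Z_i=\mathcal Z'S_i .
\]
If the analysis conditions on the shocks and $E[W_i\varepsilon_i]=0$, then the instrument $Z_i$ is valid for every realization of $\mathcal Z$ exactly when $E[S_i\varepsilon_i]=0$; see Proposition 2.1 in HKSW.
Let $\theta\equiv(\beta,\gamma')'\in\R^d$, $A_i\equiv(Z_i,W_i')'$, and
\begin{equation}\label{eq:FG}
F_i\equiv S_i(Y_i,X_i,W_i'),\qquad G_i\equiv A_i(Y_i,X_i,W_i').
\end{equation}
For $v\equiv(1,-\theta')'$, the moments that define two stage least squares (TSLS) are $G_iv=A_i\varepsilon_i$, and the moments to be tested are $F_iv=S_i\varepsilon_i$.

Only this linear structure matters for our results.
We therefore suppose that there are $n$ independent units, each contributing a $q\times(d+1)$ matrix $F_i$ and a $d\times(d+1)$ matrix $G_i$, and we test
\begin{equation}\label{eq:null}
H_0:\ \text{for some }v=(1,-\theta')',\quad E[F_i]v=0\ \text{ and }\ E[G_i]v=0\quad\text{for all }i.
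\end{equation}
A unit may be a cluster, in which case the matrices in \eqref{eq:FG} are summed over its members.
Our $n$ is thus the effective number of observations of HKSW.
All probabilities are conditional on whichever variables the design holds fixed.
We allow $d=0$, in which case $v=1$, $G_i$ is absent, and empty determinants equal one.
The problem is then to test that independent vectors $F_i\in\R^q$ have mean zero.

We next recall the bootstrap test.
Subscripts $y$ and $x$ select the first column and the remaining columns of a matrix, and $\|\cdot\|_\infty$ is the largest absolute entry of an array.
With $\hat F$ and $\hat G$ the sample means, set
\begin{equation}\label{eq:est}
\hat\theta\equiv\hat G_x^{-1}\hat G_y,\qquad \hat\kappa\equiv\hat F_x\hat G_x^{-1},\qquad
\hat R_i\equiv\diag(\hat\sigma)^{-1}(F_i-\hat\kappa G_i),\qquad \hat\psi_i\equiv\hat R_i\hat v,
\end{equation}
where $\hat v\equiv(1,-\hat\theta')'$ and $\hat\sigma_j^2$ is the sample variance of the $j$th coordinate of $(F_i-\hat\kappa G_i)\hat v$.
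Let $\hat\Sigma$ be the sample covariance matrix of the $\hat\psi_i$, and let $\hat c_n(\alpha)$ be the $1-\alpha$ quantile of $\|N(0,\hat\Sigma)\|_\infty$.
The test in Section 4.2 of HKSW is
\[
\boot(\alpha)\equiv1\{T_n>\hat c_n(\alpha)\},\qquad T_n\equiv\Big\|\frac1{\sqrt n}\sum_{i=1}^n\hat\psi_i\Big\|_\infty .
\]

\section{Exact Overidentification Tests}\label{sec:test}

\subsection{The Approach}\label{sec:approach}

A randomized test is a statistic $\phi_n\in[0,1]$ giving the probability of rejection.
We build $\phi_n$ by starting at $\alpha$ and adding small increments, each with mean exactly zero under $H_0$.
This delivers exact size however the increments are weighted.
We then choose the weights so that the running total follows the bootstrap probability, given the units seen so far, that the maximum statistic will end up large.

The researcher chooses a bound $K>0$ and a small $\eta>0$ with $3\eta<\alpha<1-3\eta$. Set
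\[
\ell\equiv\log(2qn),\qquad L\equiv\sqrt\ell/\eta,\qquad n_0\equiv\lfloor\eta n\rfloor,\qquad m\equiv\max\{1,d\lceil\ell^2\rceil\}.
\]

\noindent\textsc{Step 1.}
Put the units in a uniformly random order and call the first $n_0$ the pilot.
Compute the sample means and estimates in \eqref{eq:est} from the pilot alone, and denote them by $\tilde G,\tilde v,\tilde\kappa,\tilde\sigma$.
Use them to form $\tilde R_i$ and $\tilde\psi_i=\tilde R_i\tilde v$ for all units, and let $\Psi_k\equiv n^{-1/2}\sum_{i\le k}\tilde\psi_i$.
If these quantities are undefined, set $\phi_n=\alpha$.

\medskip\noindent\textsc{Step 2.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[2,\infty)$, and has $0\le\chi'\le1$. Define
\[
s(x)\equiv\frac1{L\ell}\log\sum_{j=1}^q\big(e^{L\ell x_j}+e^{-L\ell x_j}\big),\qquad
f_c(x)\equiv3\eta+(1-3\eta)\chi\big(L(s(x)-c)\big).
\]
Since $\|x\|_\infty\le s(x)\le\|x\|_\infty+1/L$ and $\|\nabla s\|_1\le1$, we have $\|\nabla f_c\|_1\le L$ and
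\begin{equation}\label{eq:sandwich}
f_c(x)=3\eta\ \text{ if }\|x\|_\infty\le c-1/L,\qquad f_c(x)=1\ \text{ if }\|x\|_\infty\ge c+2/L .
\end{equation}

\noindent\textsc{Step 3.}
Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\omega\tilde\psi_J/\sqrt n$.
Here $J$ is uniform on the pilot, and $\omega$ is an independent two point weight with $E[\omega]=0$ and $E[\omega^2]=E[\omega^3]=1$ \citep{Mammen}.
Writing $E^*$ for the expectation over these draws, set
\[
u_k^c(x)\equiv E^*[f_c(x+\zeta_{k+1}+\dots+\zeta_n)],\qquad n_0\le k\le n.
\]
As $c$ increases, $u_{n_0}^c(\Psi_{n_0})$ falls continuously from $1$ to $3\eta$.
Let $\tilde c$ be the smallest $c$ at which it equals $\alpha$.
Set $u_k\equiv u_k^{\tilde c}$ and $h_k\equiv\nabla u_k(\Psi_{k-1})$ for $k>n_0$.
Then $h_k$ depends only on the first $k-1$ units, and $\|h_k\|_1\le L$.

\medskip\noindent\textsc{Step 4.}
Let $k_t\equiv n_0+tm$, and let block $t$ consist of units $k_{t-1}+1,\dots,k_t$.
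If $d\geq1$, split each block into $d$ batches of equal size.
Let $H_t$ be the $d\times(d+1)$ matrix whose $j$th row is the average of the $j$th row of $G_i$ over the $j$th batch of block $t$.
For $1\le t\le\bar t\equiv\lfloor(n-n_0)/m\rfloor-1$, define
\[
a_t'\equiv\frac1{\sqrt n}\sum_{k=k_{t-1}+1}^{k_t}h_k'\tilde R_k,\qquad
D_t\equiv\frac{\lambda}{\det\tilde G_x}\det\begin{pmatrix}a_t'\\H_{t+1}\end{pmatrix}.
\]
The scaling factor is $\lambda\equiv\min\{1,\eta/\bar D\}$, where, with $\tilde\kappa_j$ the $j$th row of $\tilde\kappa$,
\[
\bar D\equiv\frac{(d+1)!\,K^{d+1}mL}{\sqrt n\,|\det\tilde G_x|}\max_{j\le q}\frac{1+\|\tilde\kappa_j\|_1}{\tilde\sigma_j}.
\]

\noindent\textsc{Step 5.}
Let $[x]_\eta\equiv\max\{-\eta,\min\{x,\eta\}\}$ and $M_0\equiv\alpha$, and set
\[
M_t\equiv M_{t-1}+I_t[D_t]_\eta,\qquad I_t\equiv1\{2\eta\le M_s\le1-2\eta\text{ for all }0\le s\le t-2\}.
\]
Our test is $\phi_n\equiv M_{\bar t}$, with $\phi_n\equiv\alpha$ if $\bar t<1$.
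Whenever $I_t=1$, the value $M_t$ is within $2\eta$ of a point of $[2\eta,1-2\eta]$.
Hence $\phi_n$ always lies in $[0,1]$.

\medskip
Step 4 is what removes the unknown coefficients.
The natural increment $a_t'\tilde v$ is biased because $\tilde v\neq v$.
Under $H_0$, however, all $d+1$ rows of the determinant have means orthogonal to the same vector $v$.
The determinant therefore has mean zero, whether or not $\theta$ is identified.
When $\theta$ is strongly identified, it is also close to $a_t'\tilde v\det\tilde G_x$.

\subsection{Size}\label{sec:size}

For $1\le r\le\infty$, let $K_r$ be the largest $L_r$ norm of a single entry of any $F_i$ or $G_i$.
Our first result needs only independence across units.

\begin{proposition}\label{prop:size}
Suppose the units are independent and $H_0$ holds.
Then, for all $n$, $q$, $d$, and $1\le r<\infty$,
\[
|E[\phi_n]-\alpha|\le n\,(K_r/K)^{(d+1)r}.
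\]
If all entries of $F_i$ and $G_i$ lie in $[-K,K]$, then $E[\phi_n]=\alpha$.
\end{proposition}

Proposition \ref{prop:size} involves no linearization, no rank condition, no lower bound on variances, and no restriction on $q$.
Note that $K_r$ is a maximum of marginal moments, and not a moment of a maximum.

\begin{remark}
The proof uses only that $h_k$ is determined before unit $k$ is seen and that $\|h_k\|_1\le L$.
Approximating $E^*$ by finitely many simulations therefore does not affect exactness.
The final randomization can be avoided by rejecting when $\phi_n\ge1-3\eta$.
For bounded data, this rule has size at most $\alpha/(1-3\eta)$ by Markov's inequality.
\end{remark}

\subsection{Power}\label{sec:power}

We now compare $\phi_n$ with the bootstrap test along sequences in which $q$, $K$, and the distribution of the data may change with $n$.
When the units have common means $F$ and $G$, we write $v,\kappa,\sigma,R_i$, and $\psi_i=R_iv$ for the population versions of \eqref{eq:est}.
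In particular, $\sigma_j^2>0$ is the variance of the $j$th coordinate of $(F_i-\kappa G_i)v$, averaged over $i$.
The null holds exactly when $\mu\equiv E[\psi_i]$ is zero.

\begin{assumption}\label{ass:power}
For a constant $C$ and a sequence $B_n\ge1$:
(i) $d$ is fixed and the units are independent with common means.
If $d\ge1$, they are identically distributed and $|\det G_x|\ge1/C$;
(ii) For $V_i$ the vector of all entries of $R_i$ and $G_i$, and for every coordinate $j$,
\[
\max_iE[e^{|V_{ij}|/B_n}]\le2,\qquad\frac1n\sum_{i=1}^nE[V_{ij}^2]\le C,\qquad\frac1n\sum_{i=1}^nE[V_{ij}^4]\le CB_n^2;
\]
(iii) $B_n^2\ell^5/n\to0$;
(iv) $K^{d+1}\varsigma_nm\sqrt{\ell/n}\to0$, where $\varsigma_n\equiv1+\max_j(1+\|\kappa_j\|_1)/\sigma_j$.
\end{assumption}

Assumption \ref{ass:power} does not impose the null.
Parts (i)--(iii) are primitive versions of the conditions in Appendix A.5 of HKSW, and part (iii) is \eqref{eq:growth}.
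When $d\geq1$, part (ii) extends their moment conditions from $\psi_i$ to the Jacobian terms, which yields the linearization they assume.
Part (iv) is new, and asks that the chosen bound not be too large relative to the standard deviations.
It follows from part (iii) whenever $K^{d+1}\varsigma_n=O(B_n)$.

\begin{proposition}\label{prop:power}
Let Assumption \ref{ass:power} hold and let $\eta$ be fixed.
There is an absolute constant $C_0$ such that:
(i) For every $0<\delta<\alpha$, whether or not $H_0$ holds,
\[
\limsup_{n\to\infty}E\big[(1-\phi_n)\,\boot(\alpha-\delta)\big]\le C_0\eta/\delta^2;
\]
(ii) If $H_0$ holds, then $E[\phi_n]\to\alpha$ and
\[
\limsup_{n\to\infty}E\big|\phi_n-\boot(\alpha)\big|\le C_0\eta^{1/3}.
\]
Moreover, there is a sequence $\eta_n\to0$ along which both upper limits are zero.
\end{proposition}

With $\eta=\eta_n$, part (ii) says that the two tests agree with probability tending to one under the null, and hence under every contiguous alternative.
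Part (i) also covers alternatives that are not contiguous, including sparse violations of order $\sqrt{\log(q)/n}$ and fixed violations.
It implies that the power of $\phi_n$ is asymptotically no smaller than that of the bootstrap test at any level below $\alpha$.
Proposition \ref{prop:size} holds for every $\eta$, so the choice of $\eta_n$ does not affect size.

\begin{remark}
Known bounds are not needed for a gain in accuracy.
Suppose $d=0$, the moments are on the scale $\sigma_j=1$, and $H_0$ and Assumption \ref{ass:power}(i)--(iii) hold.
Then $K=\sqrt n/\ell$ satisfies part (iv), and $K_r\le2rB_n$.
Taking $r=K/(2eB_n)$ in Proposition \ref{prop:size} gives $|E[\phi_n]-\alpha|\le n\exp(-\ell^{3/2})$ for large $n$.
The size error thus vanishes faster than every power of $n$.
\end{remark}

\subsection{How Loose Can the Bound Be?}\label{sec:sharp}

If $d=0$ and the $\sigma_j$ are bounded away from zero, then Assumption \ref{ass:power}(iv) reads $K^2\log(qn)/n\to0$.
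Our next result shows that no test can do appreciably better.

\begin{proposition}\label{prop:sharp}
Let $d=0$, $q\to\infty$, $\ell^5/n\to0$, and $K^2\log(q)/n\to\infty$.
There are laws $P_0$ and $P_1$ for i.i.d.\ units, depending on $n$, such that:
(i) $P_1$ satisfies Assumption \ref{ass:power}(i)--(iii) with $B_n$ bounded and $\sigma_j=1$, and the bootstrap test has power tending to one against it at every fixed level;
(ii) For large $n$, $P_0$ satisfies $H_0$, has entries in $[-K,K]$, and has $K_r^r\le2^r+K^r/n$ for all finite $r$;
(iii) The total variation distance between $P_0^n$ and $P_1^n$ tends to zero.
\end{proposition}

In this regime, the bootstrap test rejects the true null $P_0$ with probability tending to one.
Conversely, a test with level $\alpha$ over all nulls bounded by $K$ has power at most $\alpha+o(1)$ against $P_1$.

The same results settle the case of $r>2$ bounded moments when $d=0$.
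If $\ell=o(n^{1-2/r})$, we can choose $K$ with $K/n^{1/r}\to\infty$ and $K^2\ell/n\to0$.
The rejection probability of $\phi_n$ then tends to $\alpha$ uniformly over nulls with $K_r$ bounded, and Assumption \ref{ass:power}(iv) holds whenever the $\sigma_j$ are bounded away from zero.
If instead $\log(q)/n^{1-2/r}\to\infty$ while $\ell^5/n\to0$, then Proposition \ref{prop:sharp} with $K=n^{1/r}$ shows that no test combines such uniform validity with the power of the bootstrap.

\section{Shift-Share Designs}\label{sec:ss}

\subsection{Conditioning on Shocks}

We return to the matrices in \eqref{eq:FG}, so that $q=p$.
Under an alternative, $\varepsilon_i$ denotes the residual at the TSLS estimand.
Variables with known bounds can be rescaled to lie in $[-1,1]$ without changing the bootstrap test, and each share may be rescaled by its own bound.

\begin{corollary}\label{cor:shares}
Suppose that, given $\mathcal Z$, the regions are independent and all coordinates of $(Y_i,X_i,Z_i,W_i,S_i)$ lie in $[-1,1]$. Set $K=1$.
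\begin{enumerate}
\item[(i)] If $E[S_i\varepsilon_i]=0$ and $E[W_i\varepsilon_i]=0$ for all $i$, then $E[\phi_n]=\alpha$ for every $n$, every $p$, and every first stage.
\item[(ii)] Suppose the regions are i.i.d., $d$ is fixed, and $|\det G_x|$ and $\Var(\varepsilon_i|S_i,W_i)$ are bounded away from zero.
If $\log^5(pn)/(n\min_j\sigma_j^2)\to0$, then the conclusions of Proposition \ref{prop:power} hold.
\item[(iii)] Use half of the regions to select the sector with the largest $|\sum_iS_{ij}\hat\varepsilon_i|$, where $\hat\varepsilon_i$ are their TSLS residuals, and apply the test to that sector on the other half.
This test also satisfies (i).
Suppose the conditions in the first sentence of (ii) hold and $\min_j\sigma_j$ is bounded away from zero.
Then its power is at least $1-4C_0\eta/\alpha^2-o(1)$ whenever $\|E[S_i\varepsilon_i]\|_\infty\sqrt{n/\log(2p)}\to\infty$.
\end{enumerate}
\end{corollary}

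Part (i) extends to independent clusters, with arbitrary dependence inside each one, by taking $K$ to be the largest cluster size.
Part (iii) uses sample splitting in the manner of \citet{Cox}.
It shows that an exact test can detect fixed violations as long as $\log p=o(n)$, well beyond the range \eqref{eq:growth}.

\subsection{Identification Through Shocks}

When identification comes from the shocks, HKSW condition on $\{S_i,W_i,\varepsilon_i\}_i$, and the independent units are sectors or clusters of sectors.
Take a function $g(W_i,S_i)\in\R^q$, let $\dot g_i$ be its residual from a regression on the controls, and set $g^*_j\equiv\sum_iS_{ij}\dot g_i$.
If the demeaned shocks $\mathcal E_j$ are observed, then the influence functions of HKSW are, up to scale, $F_j=g^*_j\mathcal E_j$.
This is our model with $d=0$, and Propositions \ref{prop:size} and \ref{prop:power} apply under their stated conditions.
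Suppose instead that the shocks have means $Q_j'\theta$ for observed sector characteristics $Q_j$, as in \citet{BHJ}.
Then \eqref{eq:null} holds with $F_j=g^*_j(\mathcal Z_j,Q_j')$ and $G_j=Q_j(\mathcal Z_j,Q_j')$, and Proposition \ref{prop:size} gives an exact test for shocks with a known bound.

HKSW also allow $g$ to depend nonlinearly on $\varepsilon_i$, and here our results are weaker.
One can compute $\phi_n$ at each candidate value of $(\beta,\gamma)$ and take the infimum.
For bounded shocks this test has level $\alpha$ in finite samples, because it never exceeds the test computed at the true value.
We do not claim that it is similar, or that it is equivalent to their plug-in test.

\section{Summary and Recommendations}\label{sec:summary}

We have shown that the linear overidentifying restrictions of a shift-share design can be tested with exact size, and that doing so need not cost asymptotic power.
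For applied work, the results suggest the following:
\begin{itemize}
\item If the variables have credible bounds, then rare sectors, many sectors, and a weak Bartik instrument are not obstacles to size control.
\item Bounds should be set sector by sector and as tightly as prior information allows.
By Proposition \ref{prop:sharp}, very loose bounds cost power under any valid procedure.
\item The factor $\lambda$ should be reported.
When it is small, $\phi_n$ may stay near $\alpha$, and a failure to reject says little.
Our power results are asymptotic and we have not optimized the constants, so we do not expect the test to be informative with only a few dozen clusters.
\end{itemize}

\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs for Section \ref{sec:size}}

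\begin{proof}[Proof of Proposition \ref{prop:size}]
Condition on the ordering and on the pilot, and assume that Step 1 is well defined, since otherwise $\phi_n=\alpha$.
The remaining units are independent.
Let $E_t$ denote the expectation given all units up to the end of block $t$.

Because $h_k$ is bounded and depends only on earlier units, \eqref{eq:null} gives $E_{t-1}[a_t']v=0$.
The rows of $H_{t+1}$ are independent of each other and of all units up to the end of block $t$, and $E[H_{t+1}]v=0$.
A determinant is linear in each row, so
\[
E_{t-1}\left[\det\begin{pmatrix}a_t'\\H_{t+1}\end{pmatrix}\right]=\det\begin{pmatrix}E_{t-1}[a_t']\\E[H_{t+1}]\end{pmatrix}=0,
\]
where the last matrix is singular because it annihilates $v\neq0$.
The indicator $I_t$ is a function of $D_1,\dots,D_{t-2}$, and hence of the units up to the end of block $t-1$.
Therefore $E[I_tD_t]=0$, and
\begin{equation}\label{eq:clip}
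|E[\phi_n]-\alpha|=\Big|\sum_tE\big[I_t([D_t]_\eta-D_t)\big]\Big|\le\sum_tE[(|D_t|-\eta)_+].
\end{equation}

Apply Minkowski's inequality conditionally on the past and use $\|h_k\|_1\le L$.
This shows that each entry of $a_t$ has $L_r$ norm at most $mLn^{-1/2}K_r\max_j(1+\|\tilde\kappa_j\|_1)/\tilde\sigma_j$.
Each entry of $H_{t+1}$ has $L_r$ norm at most $K_r$.
The determinant is a signed sum of $(d+1)!$ products of independent factors, one from each row.
Hence, for $1\le r\le\infty$,
\[
\|D_t\|_{L_r}\le\lambda\bar D\,(K_r/K)^{d+1}\le\eta\,(K_r/K)^{d+1}.
\]
If $K_\infty\le K$, then the right side of \eqref{eq:clip} is zero.
In general, use $(|x|-\eta)_+\le\eta|x/\eta|^r$ and $\bar t\le n$.
Averaging over the ordering and the pilot completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:power}}

Assumption \ref{ass:power} is in force throughout this section, and $\eta$ is fixed.
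Constants $C$ may depend on $\alpha,\eta,d,\chi$, and the constant in the assumption, while constants $C_0$ are absolute.
Both may change from line to line. Write $B=B_n$ and
\[
\Delta_n\equiv\frac{B\ell^{5/2}}{\sqrt n}\to0,\qquad\nu\equiv\sqrt n\mu,\qquad\rho\equiv\frac{n_0}n\le\eta,\qquad\Psi_k^0\equiv\frac1{\sqrt n}\sum_{i\le k}\psi_i .
\]
The assumption implies that $G$, $v$, and $\|\mu\|_\infty$ are bounded.
Let $\F_k$ be generated by the labels and the data of the first $k$ units in the random order.
Let $\bar V_i$ be $V_i$ with every entry exceeding $2B\ell$ in absolute value replaced by zero.
Lemma \ref{lm:est} below defines an $\F_{n_0}$-measurable matrix $\T$ with $\tilde\psi_i=\T V_i$, and we set $\tilde\mu\equiv\T E[V_1]$.

Let $N\sim N(0,\Sigma)$, where $\Sigma\equiv n^{-1}\sum_i\Var(\psi_i)$ has unit diagonal, and define $Q_s(c)\equiv P(\|N+s\nu\|_\infty\le c)$.
We use three results from the published version of \citet{CCKK22}: Theorem 2.1, Proposition 2.1, and Nazarov's inequality (Lemma J.3).
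Under the moment conditions of Assumption \ref{ass:power}(ii), they state that, for all rectangles $\mathcal A$, covariance matrices $\Sigma'$, $x\in\R^q$, $c\in\R$, and $t>0$,
\begin{align}
|P(\Psi_n^0-\nu\in\mathcal A)-P(N\in\mathcal A)|&\le C\Delta_n^{1/2},\label{eq:clt}\\
|P(N(0,\Sigma')\in\mathcal A)-P(N\in\mathcal A)|&\le C_0\ell\,\|\Sigma'-\Sigma\|_\infty^{1/2},\label{eq:comp}\\
P(c<\|N+x\|_\infty\le c+t)&\le C_0t\sqrt\ell.\label{eq:naz}
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Passing to subsequences, we may assume that either $\|\nu\|_\infty>\ell$ for all $n$ or $\|\nu\|_\infty\le\ell$ for all $n$.

\emph{Step 1: A sufficient condition for rejection.}
Let $k^*$ satisfy the condition of Lemma \ref{lm:det}.
With probability tending to one, all the $o_P(1)$ terms in that lemma are smaller than $\eta$ in absolute value.
On this event, and as long as $k_t\le k^*$, we have $M_t=\alpha+\sum_{s\le t}D_s$ up to and including the first exit from $[2\eta,1-2\eta]$.
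Since $u_k\ge3\eta$, such an exit cannot be downward.
After an upward exit at most one more clipped increment is added.
Hence, with probability tending to one,
\begin{equation}\label{eq:suff}
u_{k_t}(\Psi_{k_t})>1-\eta\ \text{ for some }t\le\bar t\text{ with }k_t\le k^*\quad\Longrightarrow\quad\phi_n\ge1-3\eta .
\end{equation}

\emph{Step 2: The case $\|\nu\|_\infty>\ell$.}
Let $k^*$ be the first $k_t$ with $k_t-n_0\ge n\ell^{3/4}/\|\nu\|_\infty$.
Then $k^*\le k_{\bar t}$ for large $n$, and
\[
\ell\|\mu\|_\infty^2(k^*-n_0)/n\le C(\ell^{7/4}/\sqrt n+\ell m/n)\to0,
\]
so \eqref{eq:suff} applies.
By Lemmas \ref{lm:conc} and \ref{lm:est}, $\Psi_k=\diag(\sigma/\tilde\sigma)\{k\nu/n+O_P(\sqrt\ell)\}$ uniformly in $k$ and in the coordinates.
Let $j$ maximize $|\Psi_{n_0,j}|$.
With probability tending to one, $\nu_j$ has the sign of $\Psi_{n_0,j}$, and $|\nu_j|=(1+o_P(1))\|\nu\|_\infty$.
Following this coordinate gives, with probability tending to one,
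\[
\|\Psi_{k^*}\|_\infty\ge\|\Psi_{n_0}\|_\infty+\ell^{3/4}/2 .
\]
By the same lemmas, with probability tending to one the coordinates of $\zeta_k$ are bounded by $CB\ell/\sqrt n$ and have variance at most $C/n$.
Bernstein's inequality then gives $E^*\|\zeta_{k+1}+\dots+\zeta_n\|_\infty\le C\sqrt\ell$ for all $k$.
Since $\alpha>3\eta$, Markov's inequality and \eqref{eq:sandwich} imply first that $\tilde c\le\|\Psi_{n_0}\|_\infty+C\sqrt\ell$, and then that $u_{k^*}(\Psi_{k^*})\to1$ in probability.
By \eqref{eq:suff}, $\limsup E[1-\phi_n]\le3\eta$, which proves part (i) in this case.

\emph{Step 3: The threshold when $\|\nu\|_\infty\le\ell$.}
In this case Lemmas \ref{lm:conc} and \ref{lm:est} give
\begin{equation}\label{eq:close}
\max_k\|\Psi_k-\Psi_k^0\|_\infty+\big|T_n-\|\Psi_n^0\|_\infty\big|=O_P(\Delta_n/\ell+\ell/\sqrt n)=o_P(1/L).
\end{equation}
By \eqref{eq:naz} each $Q_s$ is continuous, so we can choose $c_0$ and $c_1$ with
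\[
Q_0(c_0)=1-\alpha+\delta/2,\qquad Q_\rho(c_1)=1-\alpha+\delta/4 .
\]
We claim that
\begin{equation}\label{eq:thresh}
\limsup_{n\to\infty}P(\tilde c>c_1)\le C_0\eta/\delta^2 .
\end{equation}
Apply Lemma \ref{lm:track} with $c=c_1$ and $b=\tilde\mu$.
By Lemma \ref{lm:conc}(i), the conditional means of the linear terms sum to at most $CLB/\sqrt n=o(1)$ in absolute value, on an event in $\F_{n_0}$ whose probability tends to one.
Thus
\[
u_{n_0}^{c_1}(\Psi_{n_0})=E[f_{c_1}(x_n)|\F_{n_0}]+o_P(1).
\]
By \eqref{eq:close} and Lemmas \ref{lm:conc} and \ref{lm:est}, $\|x_n-(\Psi_n^0-\nu+\rho\nu)\|_\infty=o_P(1/L)$.
Setting $\Xi\equiv1\{\|\Psi_n^0-\nu+\rho\nu\|_\infty>c_1-2/L\}$, we obtain from \eqref{eq:sandwich} that
\[
u_{n_0}^{c_1}(\Psi_{n_0})\le3\eta+E[\Xi|\F_{n_0}]+o_P(1).
\]
By \eqref{eq:clt} and \eqref{eq:naz}, $E[\Xi]\le\alpha-\delta/4+C_0\eta+o(1)$.

The variable $\Xi$ is a function of the independent units and does not depend on their order.
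Let $\Xi=\sum_{\mathcal J}\Xi_{\mathcal J}$ be its orthogonal Hoeffding decomposition over subsets $\mathcal J$ of the units.
Conditioning on $\F_{n_0}$ retains the terms for which $\mathcal J$ is contained in the pilot.
A nonempty set is contained in the pilot with probability at most $\rho$.
Therefore
\[
\Var\big(E[\Xi|\F_{n_0}]\big)\le\rho\Var(\Xi)\le\eta/4 .
\]
If $\tilde c>c_1$, then $u_{n_0}^{c_1}(\Psi_{n_0})\ge\alpha$.
Chebyshev's inequality now gives \eqref{eq:thresh} when $\eta/\delta$ is below a small absolute constant, and otherwise \eqref{eq:thresh} is trivial.

\emph{Step 4: Comparison with the bootstrap when $\|\nu\|_\infty\le\ell$.}
We may take $k^*=n$ in \eqref{eq:suff}.
Let $\mathcal R\equiv\{\|\Psi_n\|_\infty\ge c_1+2/L\}$.
On $\mathcal R\cap\{\tilde c\le c_1\}$ we have $f_{\tilde c}(\Psi_n)=1$.
By Lemma \ref{lm:det} and \eqref{eq:suff}, $\phi_n\ge1-3\eta$ on this event, apart from a set of vanishing probability.
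It remains to bound the probability that $\boot(\alpha-\delta)=1$ while $\mathcal R$ fails.

Suppose first that $c_1\le c_0$.
By Lemma \ref{lm:est} and \eqref{eq:comp}, $\hat c_n(\alpha-\delta)\ge c_0$ with probability tending to one.
By \eqref{eq:close}, \eqref{eq:clt}, and \eqref{eq:naz}, the probability in question is then at most
\[
P(c_1-1/L<\|\Psi_n^0\|_\infty\le c_1+3/L)+o(1)\le C_0\eta+o(1).
\]
Suppose next that $c_1>c_0$.
Gaussian measures are log-concave, so $s\mapsto Q_s(c_1)$ is log-concave, and
\[
1-\alpha+\delta/4=Q_\rho(c_1)\ge Q_0(c_1)^{1-\rho}Q_1(c_1)^\rho\ge(1-\alpha+\delta/2)\,Q_1(c_1)^\rho .
\]
Hence $Q_1(c_1)\le(1-\delta/4)^{1/\rho}\le4\eta/\delta$.
By \eqref{eq:close}, \eqref{eq:clt}, and \eqref{eq:naz}, $P(\mathcal R^c)\le4\eta/\delta+C_0\eta+o(1)$.
Combining either bound with \eqref{eq:thresh} proves part (i).

\emph{Step 5: The null.}
Now $\mu=0$, and $\|\tilde\mu\|_\infty=O_P(\sqrt\ell/n)$ by Lemma \ref{lm:est}.
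Let $\tau\equiv k_t$ for the last $t\le\bar t$ with $I_t=1$.
This is a stopping time, because $I_{t+1}$ is $\F_{k_t}$-measurable.
By Lemma \ref{lm:det}, $\phi_n=u_\tau(\Psi_\tau)+o_P(1)$.

Apply Lemma \ref{lm:track} with $c=\tilde c$ and $b=0$, so that $x_k=\Psi_k$ for all $k$ with probability tending to one.
The absolute conditional means of the linear terms sum to at most $L\sqrt n(\|\tilde\mu\|_\infty+CB/n)=o_P(1)$.
Optional stopping gives $E[u_\tau(x_\tau)|\F_{n_0}]=\alpha+o_P(1)$.
Since $\phi_n$ and $u_\tau$ lie in $[0,1]$, it follows that $E[\phi_n]\to\alpha$.

By \eqref{eq:clt}--\eqref{eq:naz}, \eqref{eq:close}, and Lemma \ref{lm:est}, $E[\boot(\alpha')]\to\alpha'$ at every level $\alpha'$, which is the conclusion of HKSW.
Part (i) then yields
\[
E|\phi_n-\boot(\alpha)|=2E[(1-\phi_n)\boot(\alpha)]+E[\phi_n]-E[\boot(\alpha)]\le2C_0\eta/\delta^2+2\delta+o(1).
\]
If $\eta^{1/3}<\alpha$, take $\delta=\eta^{1/3}$.
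Otherwise the left side is at most $2\alpha+o(1)\le2\eta^{1/3}+o(1)$.
This proves part (ii).
The last claim follows from a diagonal argument along $\eta=1/j$ and $\delta=j^{-1/3}$, because $\boot(\alpha-\delta)$ is nonincreasing in $\delta$.
\end{proof}

For a set $\mathcal J$ of units, let $\hat\V_r(\mathcal J)$ be the average of the tensors $\bar V_i^{\otimes r}$ over $\mathcal J$.
Let $\V_r(\mathcal J)$ be the average of their expectations, each taken under the law of the unit concerned, and let $\V_r$ be the latter average over all units.
Write $\mathcal P$ for the pilot and $\mathcal J_k$ for the units in positions $k,\dots,n$.

\begin{lemma}\label{lm:conc}
(i) With probability tending to one, $\bar V_i=V_i$ for all $i$.
For every unit and $r=1,2$, $\|E[\bar V_i^{\otimes r}]-E[V_i^{\otimes r}]\|_\infty\le CB^r/n$.
Also, $\max_k\|\sum_{i\le k}(V_i-E[V_1])\|_\infty=O_P(\sqrt{n\ell})$.
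(ii) For $r=2,3,4$, and $\mathcal J$ equal to $\mathcal P$ or to the full sample,
\[
E\|\hat\V_r(\mathcal J)-\V_r\|_\infty+\frac1n\sum_{k=1}^nE\|\V_r(\mathcal J_k)-\V_r\|_\infty\le C(B\ell)^{r-2}\Delta_n/\ell^2 .
\]
\end{lemma}

\begin{proof}
An entry is truncated with probability at most $2e^{-2\ell}$.
The first two claims follow from a union bound and the Cauchy--Schwarz inequality.

Let $y_1,\dots,y_n$ be independent with $|y_i|\le b$ and $n^{-1}\sum_iE[y_i^2]\le s^2$.
Let $\mathcal J$ be an independent, uniformly drawn subset of size $k$.
By Maclaurin's inequality,
\[
E\Big[\exp\Big(t\sum_{i\in\mathcal J}y_i\Big)\Big]\le\Big(\frac1n\sum_{i=1}^nE[e^{ty_i}]\Big)^k .
\]
The right side is the moment generating function of a sum of $k$ i.i.d.\ draws from the average distribution.
Bernstein's bound therefore applies.
In particular, the largest of $e^{C\ell}$ such centered sums, each with at most $k$ terms, has expected absolute value at most $C(s\sqrt{k\ell}+b\ell)$.

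For the last claim in (i), take $s=C$ and $b=2B\ell$.
For $\hat\V_r$, let $y_i$ be a product of $r$ entries of $\bar V_i$, so that $s=CB(B\ell)^{r-2}$ and $b=(2B\ell)^r$.
The resulting bound is $C(B\ell)^{r-2}(B\sqrt{\ell/n}+B^2\ell^3/n)$.
For $\V_r(\mathcal J_k)$, let $y_i$ be the expectation of that product, so that the same $s$ applies with $b=CB^2(B\ell)^{r-2}$.
The resulting bound is $C(B\ell)^{r-2}(B\sqrt{\ell/|\mathcal J_k|}+B^2\ell/|\mathcal J_k|)$.
Averaging over $k$ and using $B\sqrt{\ell/n}=\Delta_n/\ell^2$ gives (ii).
\end{proof}

\begin{lemma}\label{lm:est}
Let $\|\cdot\|_{\rm row}$ be the largest $\ell_1$ norm of a row, and write $\psi_i=\T_0V_i$, so that $\|\T_0\|_{\rm row}\le C$.
There is an $\F_{n_0}$-measurable matrix $\T$ with $\tilde\psi_i=\T V_i$, and
\begin{gather*}
\|\tilde G-G\|_\infty+\|\tilde v-v\|_\infty=O_P(n^{-1/2}),\qquad\|\diag(\sigma)^{-1}(\tilde\kappa-\kappa)\|_\infty=O_P(\sqrt{\ell/n}),\\
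\|\T-\T_0\|_{\rm row}+\max_j|\sigma_j/\tilde\sigma_j-1|=O_P(\Delta_n/\ell^2),\qquad\|\tilde\mu-\diag(\sigma/\tilde\sigma)\mu\|_\infty=O_P(\sqrt\ell/n),\\
\max_k\|\Psi_k-\diag(\sigma/\tilde\sigma)\Psi_k^0\|_\infty=O_P(\ell/\sqrt n).
\end{gather*}
The same bounds hold for the full sample estimates, and $\|\hat\Sigma-\Sigma\|_\infty=O_P(\Delta_n/\ell^2)$.
\end{lemma}

\begin{proof}
The first bound follows from Chebyshev's inequality and $|\det G_x|\ge1/C$.
By the definition of $\kappa$, $E[R_i]=(\mu,0)$.
Let $\Gamma\equiv\diag(\sigma)^{-1}(\tilde\kappa-\kappa)$.
It equals the pilot mean of $R_{i,x}$ multiplied by $\tilde G_x^{-1}$, so $\|\Gamma\|_\infty=O_P(\sqrt{\ell/n})$ by Lemma \ref{lm:conc}(i).
Moreover,
\begin{equation}\label{eq:Rtilde}
\tilde R_i=\diag(\sigma/\tilde\sigma)(R_i-\Gamma G_i).
\end{equation}
Write $(R_i-\Gamma G_i)\tilde v=\T_1V_i$, where $\|\T_1-\T_0\|_{\rm row}=O_P(\sqrt{\ell/n})$.
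By Lemma \ref{lm:conc}, the pilot covariance matrix of the $V_i$ is entrywise within $O_P(\Delta_n/\ell^2)$ of $n^{-1}\sum_i\Var(V_i)$, whose entries are bounded.
The pilot covariance matrix of the $\T_1V_i$ is therefore within $O_P(\Delta_n/\ell^2)$ of $\Sigma$.
Its diagonal entries are $\tilde\sigma_j^2/\sigma_j^2$.
This gives the bounds on $\tilde\sigma$ and on $\T\equiv\diag(\sigma/\tilde\sigma)\T_1$.

Next,
\[
(R_i-\Gamma G_i)\tilde v-\psi_i=-R_{i,x}(\tilde\theta-\theta)-\Gamma G_i\tilde v .
\]
Here $E[R_{i,x}]=0$ and $G\tilde v=G(\tilde v-v)=O_P(n^{-1/2})$.
Replacing $(R_i,G_i)$ by its mean gives the bound on $\tilde\mu$.
Summing over $i\le k$ and using Lemma \ref{lm:conc}(i) gives the bound on $\Psi_k$.
The argument for the full sample is the same.
\end{proof}

\begin{lemma}\label{lm: placeholder}\label{lm:der}
For every $c$, $k$, and $x$ there is a probability vector $\pi\in\R^q$, depending only on $(c,k,x)$ and the pilot, with the following property.
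For $r=2,3,4$, $0\le t\le1$, and $\|y\|_\infty\le1/(L\ell)$,
\[
\|\nabla^ru_k^c(x)\|_1\le C\ell^{3r/2-1},\qquad
|\langle\nabla^ru_k^c(x+ty),y^{\otimes r}\rangle|\le C\ell^{3r/2-1}\sum_j\pi_j|y_j|^r,
\]
where $\|\cdot\|_1$ is the sum of the absolute entries.
\end{lemma}

\begin{proof}
Let $\mathbf e$ be a random vector that equals the signed basis vector $\pm e_j$ with probability proportional to $\exp(\pm L\ell x_j)$, and set $\pi_j(x)\equiv P(\mathbf e\in\{e_j,-e_j\})$.
Then $\nabla^rs(x)$ is $(L\ell)^{r-1}$ times the $r$th cumulant tensor of $\mathbf e$.
By the chain rule, $\nabla^rf_c(x)$ is a sum of boundedly many tensor products of moment tensors $E[\mathbf e^{\otimes a}]$ with orders adding to $r$, up to permutations of the indices.
The coefficients are bounded by $CL^r\ell^{r-1}\le C\ell^{3r/2-1}$.
Each moment tensor has $\|E[\mathbf e^{\otimes a}]\|_1\le1$, and
\[
|E[(\mathbf e'y)^a]|\le\Big(\sum_j\pi_j(x)|y_j|^r\Big)^{a/r}.
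\]
Finally, $\pi_j(x+ty)\le e^2\pi_j(x)$.
This proves the claim for $f_c$.
Averaging proves it for $u_k^c$, with $\pi=E^*[\pi(x+\zeta_{k+1}+\dots+\zeta_n)]$.
\end{proof}

\begin{lemma}\label{lm:track}
Let $c$ be $\F_{n_0}$-measurable.
Suppose either that $b=0$, or that $\|\nu\|_\infty\le\ell$ and $b=\tilde\mu$.
Set $\xi_k\equiv(\T\bar V_k-b)/\sqrt n$, $x_{n_0}\equiv\Psi_{n_0}$, and $x_k\equiv x_{k-1}+\xi_k$. Then
\[
E\Big[\max_{n_0\le k\le n}\Big|u_k^c(x_k)-u_{n_0}^c(x_{n_0})-\sum_{i=n_0+1}^k\nabla u_i^c(x_{i-1})'\xi_i\Big|\ \Big|\ \F_{n_0}\Big]=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\Omega\in\F_{n_0}$ be the event that no pilot entry is truncated, $\|\T\|_{\rm row}\le C$, and $\|b\|_\infty\le2\ell/\sqrt n$.
By Lemmas \ref{lm:conc} and \ref{lm:est}, $P(\Omega)\to1$.
On $\Omega$, both $\|\xi_k\|_\infty$ and $\|\zeta_k\|_\infty$ are at most $CB\ell/\sqrt n=C\Delta_n\ell^{-3/2}$.
For large $n$ this is below $1/(L\ell)$, so Lemma \ref{lm:der} applies.

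Define the Taylor remainder
\[
r_k(y)\equiv u_k^c(x_{k-1}+y)-u_k^c(x_{k-1})-\nabla u_k^c(x_{k-1})'y .
\]
Since $u_{k-1}^c(x)=E^*[u_k^c(x+\zeta_k)]$ and $E^*[\zeta_k]=0$, the expression inside the absolute value equals $\sum_{i=n_0+1}^ke_i$, where
\[
e_k\equiv r_k(\xi_k)-E^*[r_k(\zeta_k)] .
\]
Given $\F_{k-1}$, the unit in position $k$ is uniform on $\mathcal J_k$, so $E[\bar V_k^{\otimes r}|\F_{k-1}]=\V_r(\mathcal J_k)$.
Also, $E^*[\zeta_k^{\otimes r}]=n^{-r/2}E[\omega^r]\,\T^{\otimes r}\hat\V_r(\mathcal P)$. Set
\[
\epsilon_k\equiv\sum_{r=2}^4\ell^2(B\ell)^{2-r}\big(\|\hat\V_r(\mathcal P)-\V_r\|_\infty+\|\V_r(\mathcal J_k)-\V_r\|_\infty\big).
\]
By Lemma \ref{lm:conc}(ii), $n^{-1}\sum_kE[\epsilon_k]\le C\Delta_n$.
We will use the identity
\begin{equation}\label{eq:ident}
\ell^{3r/2-1}n^{-r/2}=n^{-1}\Delta_n^{r-2}\,\ell^2(B\ell)^{2-r}.
\end{equation}

Suppose $b=0$, and expand $r_k$ to third order.
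Because $E[\omega^2]=E[\omega^3]=1$, the first bound of Lemma \ref{lm:der} and \eqref{eq:ident} show that the terms of orders two and three contribute at most $C\epsilon_k/n$ to $|E[e_k|\F_{k-1}]|$.
The vector $\pi$ in that lemma is $\F_{k-1}$-measurable, and $\|\V_4\|_\infty\le CB^2$.
The two fourth order remainders therefore contribute at most
\[
C\ell^5\Big(\max_jE[\xi_{kj}^4|\F_{k-1}]+\max_jE^*[\zeta_{kj}^4]\Big)\le C(\Delta_n^2+\epsilon_k)/n .
\]
In addition, $r_k(\xi_k)^2\le C\ell^4\sum_j\pi_j\xi_{kj}^4$ by Lemma \ref{lm:der} with $r=2$ and Jensen's inequality.
Hence, on $\Omega$,
\begin{equation}\label{eq:drift}
|E[e_k|\F_{k-1}]|+\Var(e_k|\F_{k-1})\le C(\Delta_n^2+\epsilon_k)/n .
\end{equation}

Suppose now that $b=\tilde\mu$.
By Lemma \ref{lm:conc}(i), the conditional mean of $\T\bar V_k$ is within $CB/n$ of $b$.
Subtracting $b$ thus changes the conditional second moments of $\T\bar V_k$ by at most $C\ell^2/n$, and its third moments by at most $CB^2\ell/\sqrt n$.
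The contributions of these changes are at most $C\ell^4/n^2$ and $CB^2\ell^{9/2}/n^2$, both of which are bounded by $C\Delta_n^2/n$.
The bound on fourth moments changes only by a constant factor.
So \eqref{eq:drift} holds in this case too.

Split $\sum_ie_i$ into its predictable part and a martingale.
By \eqref{eq:drift} and Doob's inequality, $E[1_\Omega\max_k|\sum_{i=n_0+1}^ke_i|]\le C\Delta_n^{1/2}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lm:det}
Let $k^*\le n$ be nonrandom and satisfy $\ell\|\mu\|_\infty^2(k^*-n_0)/n\to0$.
Then, uniformly over $t\le\bar t$ with $k_t\le k^*$,
\[
D_t=o_P(1),\qquad\alpha+\sum_{s\le t}D_s=u_{k_t}(\Psi_{k_t})+o_P(1).
\]
Moreover, $u_{k_{\bar t}}(\Psi_{k_{\bar t}})=f_{\tilde c}(\Psi_n)+o_P(1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:est} and Assumption \ref{ass:power}(iv), $\bar D=o_P(1)$, so we may assume that $\lambda=1$.
Lemma \ref{lm:track} with $c=\tilde c$ and $b=0$, together with Lemma \ref{lm:conc}(i), gives
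\begin{equation}\label{eq:hedge}
\max_k\Big|u_k(\Psi_k)-\alpha-\frac1{\sqrt n}\sum_{i=n_0+1}^kh_i'\tilde\psi_i\Big|=o_P(1).
\end{equation}
When $\|\T\|_{\rm row}\le C$ we have $\|\T'h_k\|_1\le CL$, and convexity gives $E[\exp(|h_k'\tilde\psi_k|/(CLB))|\F_{k-1}]\le2$.
The sum of $|h_k'\tilde\psi_k|/\sqrt n$ over $2m$ consecutive units therefore exceeds $CLB(2m+2\ell)/\sqrt n=O(\Delta_n)$ with probability at most $e^{-2\ell}$.
By a union bound, all such sums are simultaneously $o_P(1)$.
Fewer than $2m$ units follow $k_{\bar t}$, so \eqref{eq:hedge} gives the last claim.

Since $a_t'\tilde v$ is the sum of $h_k'\tilde\psi_k/\sqrt n$ over block $t$, the other two claims follow once we show that
\begin{equation}\label{eq:settle}
\max_{t\le\bar t:\,k_t\le k^*}\Big|\sum_{s\le t}(D_s-a_s'\tilde v)\Big|=o_P(1).
\end{equation}
If $d=0$, every summand is zero.
Suppose then that $d\ge1$, so that the units are i.i.d., and condition on the pilot.
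By Lemma \ref{lm:est}, we may assume that $1/|\det\tilde G_x|$, $\|\Gamma\|_\infty$, and $\max_j\sigma_j/\tilde\sigma_j$ are at most $C$.

Expanding the determinant along its first row gives $D_t=a_t'w_t$, where $w_t$ depends only on the pilot and on block $t+1$.
By the Schur complement formula, $\det\binom{a'}{G}=a'v\det G_x$ for all $a\in\R^{d+1}$.
Since the rows of $H_{t+1}$ are independent,
\[
\bar w\equiv E[w_t|\F_{k_t}]=v\,\frac{\det G_x}{\det\tilde G_x}=\tilde v+O_P(n^{-1/2}).
\]
Each entry of $w_t$ is a bounded linear combination of products of $d$ independent batch means, each with bounded mean and variance at most $C/m$.
Thus $E[\|w_t-\bar w\|_2^2|\F_{k_t}]\le C/m$.

By \eqref{eq:Rtilde}, the entries of $\tilde R_k$ for $k>n_0$ have second moments at most $C$, and their means are bounded by some $\bar\mu=O_P(\|\mu\|_\infty+\sqrt{\ell/n})$.
Consider the partial sums of $\tilde R_k'h_k/\sqrt n$ over $j$ consecutive units.
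Separating the martingale part from the mean and using Doob's inequality, their maximal norm is bounded in $L_2$ by
\begin{equation}\label{eq:abound}
CL\big(\sqrt{j/n}+j\bar\mu/\sqrt n\big).
\end{equation}
Let $\vartheta\equiv(k^*-n_0)/n\le1$.
The sums $\sum_{s\le t}a_s'(w_s-\bar w)$ form a martingale with respect to $\F_{k_{t+1}}$.
By \eqref{eq:abound} with $j=m$, its variance over the range in \eqref{eq:settle} is at most
\[
\frac{\vartheta n}m\cdot\frac Cm\cdot L^2\Big(\frac mn+\frac{m^2\bar\mu^2}n\Big)\le CL^2\Big(\frac1m+\vartheta\bar\mu^2\Big)=o_P(1),
\]
where we used $m\ge\ell^2$ and the condition on $k^*$.
Doob's inequality controls its maximum.
By \eqref{eq:abound} with $j=\vartheta n$, the remaining sums $\sum_{s\le t}a_s'(\bar w-\tilde v)$ are uniformly $O_P(L/\sqrt n+L\vartheta\bar\mu)=o_P(1)$.
This proves \eqref{eq:settle}.
\end{proof}

\section{Proofs for Sections \ref{sec:sharp} and \ref{sec:ss}}

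\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We use a contamination argument in the style of \citet{BS}.
Set $t_n\equiv K\sqrt{\log(q)/n}\to\infty$, $\nu_0\equiv\min\{1,\sqrt{t_n/\log q}\}$, and $\mu_0\equiv\nu_0/\sqrt n$.
Under $P_1$, let the coordinates of $F_i$ be independent and equal to $\mu_0\pm1$ with equal probabilities.
Let $P_0$ equal $P_1$ with probability $1-\epsilon$ and a point mass at $(-K,\dots,-K)'$ with probability $\epsilon\equiv\mu_0/(K+\mu_0)$.
Then $P_0$ has mean zero, $K\to\infty$, and
\[
n\epsilon\le\nu_0\sqrt n/K\le t_n^{-1/2}\to0 .
\]
Parts (ii) and (iii) follow.

Under $P_1$, Assumption \ref{ass:power}(i)--(iii) holds with $B_n$ bounded and $\Sigma$ the identity.
Lemma \ref{lm:est} and \eqref{eq:close} do not use Assumption \ref{ass:power}(iv).
Let $c$ solve $Q_0(c)=1-\alpha/2$.
By these results and \eqref{eq:clt}--\eqref{eq:naz}, the bootstrap test accepts with probability at most $Q_1(c)+o(1)$.
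With $\bar\Phi$ the upper tail of the standard normal distribution, we have $q\bar\Phi(c)\ge\alpha/4$, $c/\sqrt{2\log q}\to1$, and $\bar\Phi(c-\nu_0)\ge e^{\nu_0c-\nu_0^2/2}\bar\Phi(c)$.
Since $\nu_0c\to\infty$,
\[
Q_1(c)\le(1-\bar\Phi(c-\nu_0))^q\le\exp(-\alpha e^{\nu_0c-1/2}/4)\to0 .
\]
The level $\alpha$ was arbitrary, so part (i) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shares}]
Given $\mathcal Z$, the restriction $E[S_i\varepsilon_i]=0$ implies $E[Z_i\varepsilon_i]=0$.
Thus $H_0$ holds, and part (i) follows from Proposition \ref{prop:size}.

In part (ii), $\theta$, $\|\kappa_j\|_1$, and $\sigma_j$ are bounded.
The entries in row $j$ of $R_i$ are at most $|S_{ij}-\kappa_jA_i|/\sigma_j\le C/\sigma_j$ in absolute value.
Their second moments are bounded, because
\[
\sigma_j^2\ge E[(S_{ij}-\kappa_jA_i)^2\Var(\varepsilon_i|S_i,W_i)].
\]
Assumption \ref{ass:power}(i)--(iii) therefore holds with $B_n=C/\min_j\sigma_j$.
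Part (iv) of the assumption holds because $K=1$ and $\varsigma_n=O(B_n)$.

For part (iii), exactness follows from part (i) by conditioning on the first half, where any sector may be selected if TSLS is undefined.
On the first half, Hoeffding's inequality gives $\|\hat F\hat v-Fv\|_\infty=O_P(\sqrt{\log(2p)/n})$.
With probability tending to one, the selected sector therefore satisfies $|E[S_{ij}\varepsilon_i]|\ge\|E[S_i\varepsilon_i]\|_\infty/2$.
Among all such sectors, fix for each $n$ the one for which the test on the second half has the lowest power.
This sequence of problems has $q=1$, satisfies Assumption \ref{ass:power} with $B_n$ bounded, and has $|\nu|\to\infty$.
By Lemma \ref{lm:est}, $T_n\to\infty$ in probability, while $\hat c_n(\alpha/2)$ is a fixed normal quantile.
Proposition \ref{prop:power}(i) with $\delta=\alpha/2$ and the independence of the two halves complete the proof.
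\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Ad\~ao et~al.(2019)]{AKM}
Ad\~ao, R., M. Koles\'ar, and E. Morales (2019). Shift-share designs: Theory and inference. \emph{Quarterly Journal of Economics} 134, 1949--2010.

\bibitem[Antoine and Lavergne(2026)]{AL}
Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

\bibitem[Austern and Mackey(2022)]{AM}
Austern, M. and L. Mackey (2022). Efficient concentration with Gaussian approximation. arXiv preprint.

\bibitem[Bahadur and Savage(1956)]{BS}
Bahadur, R.~R. and L.~J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

\bibitem[Borusyak et~al.(2022)]{BHJ}
Borusyak, K., P. Hull, and X. Jaravel (2022). Quasi-experimental shift-share research designs. \emph{Review of Economic Studies} 89, 181--213.

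\bibitem[Chao et~al.(2014)]{Chao}
Chao, J.~C., J.~A. Hausman, W.~K. Newey, N.~R. Swanson, and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \emph{Journal of Econometrics} 178, 15--21.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.

\bibitem[Chernozhukov et~al.(2022)]{CCKK22}
Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Statistics} 50, 2562--2586.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

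\bibitem[Cox(1975)]{Cox}
Cox, D.~R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.

\bibitem[Deng and Zhang(2020)]{DZ}
Deng, H. and C.-H. Zhang (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Annals of Statistics} 48, 3643--3671.

\bibitem[Goldsmith-Pinkham et~al.(2020)]{GSS}
Goldsmith-Pinkham, P., I. Sorkin, and H. Swift (2020). Bartik instruments: What, when, why, and how. \emph{American Economic Review} 110, 2586--2624.

\bibitem[Gossner and Schlag(2013)]{GS}
Gossner, O. and K.~H. Schlag (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. \emph{Journal of Econometrics} 177, 75--84.

\bibitem[Hahn et~al.(2024)]{HKSW}
Hahn, J., G. Kuersteiner, A. Santos, and W. Willigrod (2024). Overidentification in shift-share designs. arXiv:2404.17049.

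\bibitem[Koike(2024)]{Koike}
Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

\bibitem[Koles\'ar(2018)]{Kolesar}
Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204, 86--100.

\bibitem[Koning and van Meer(2025)]{KM}
Koning, N.~W. and S. van Meer (2025). Anytime validity is free: Inducing sequential tests. arXiv preprint.

\bibitem[Lopes and Masini(2026)]{LM}
Lopes, M.~E. and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

\bibitem[Mammen(1993)]{Mammen}
Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Annals of Statistics} 21, 255--285.

\bibitem[Romano and Wolf(2000)]{RW}
Romano, J.~P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28, 756--778.

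\bibitem[Shafer and Vovk(2001)]{SV}
Shafer, G. and V. Vovk (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.

\bibitem[Sturma et~al.(2024)]{SDL}
Sturma, N., M. Drton, and D. Leung (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. \emph{Journal of the Royal Statistical Society, Series B} 86, 987--1012.

\bibitem[Su and Zhao(2026)]{SZ}
Su, Z.-Y. and Y.-K. Zhao (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

\bibitem[Vor\'a\v{c}ek and Orabona(2025)]{VO}
Vor\'a\v{c}ek, V. and F. Orabona (2025). STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals. arXiv preprint.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR}
Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B} 86, 1--27.

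\end{thebibliography}
}

\end{document}
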